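# THE DEFLECTION AND THE COMPLEXITY OF HERSKOVITS' INTERIOR POINT TECHNIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herskovits' interior point technique deflects a Newton-like direction $d_0$ inwards by an amount of order $\|d_0\|^2$, to cope with curved constraints. We show that this deflection also determines the number of iterations needed to reach an $\varepsilon$-KKT point. We assume Lipschitz gradients, uniformly regular constraints, bounded weights, initial slacks of at least $\varepsilon^4$, and a line search that retains half of the deflection. The worst case is then exactly of order $\varepsilon^{-4}\log^2(1/\varepsilon)$.

For linear constraints we determine the worst case of every nondecreasing deflection $\psi(\|d_0\|)=O(\|d_0\|^2)$. It is finite for all $\varepsilon$ if and only if $\liminf_{r\to0}r\log(1/\psi(r))=0$. The lower bounds hold for all admissible updates and all step lengths in $(0,1]$. With such step lengths, no analytic feasible direction formula having Herskovits' descent estimate improves on his order. No analytic feasible descent formula at all improves on $\varepsilon^{-3}$.

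## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0, \tag{1.1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are smooth and need not be convex.

The technique of Herskovits [11] obtains a direction $d_0$ from a Newton-like step on the equalities of the Karush-Kuhn-Tucker (KKT) conditions. It then searches along $d_0+\rho d_1$, where $d_1$ points inwards and $\rho$ is of order $\|d_0\|^2$. The deflection keeps the step length away from zero near curved constraints. As noted after Lemma 4.5 of [11], linear constraints do not need it for this purpose.

We ask how the number of iterations depends on the size of the deflection. To this end we replace the bound $\varphi\|d_0\|^2$ on $\rho$ by a general bound $\psi(\|d_0\|)$. Under quantitative forms of the assumptions of [11], and with initial slacks of at least $\varepsilon^4$, we obtain three answers.

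1. With Herskovits' deflection, the worst-case number of iterations to an $\varepsilon$-KKT point is of order $\varepsilon^{-4}\log^2(1/\varepsilon)$. No larger deflection compatible with his descent condition does better.
2. For linear constraints and any nondecreasing $\psi(r)\le\varphi r^2$, the worst case is of order $r^{-2}$. Here $r$ is the largest small number with $r\log(1/\psi(r))\le\varepsilon^2$, up to a constant factor in $\varepsilon$. Without deflection there is no bound.
3. More linear systems do not help. Every analytic feasible direction formula with Herskovits' descent estimate needs order $\varepsilon^{-4}\log^2(1/\varepsilon)$ iterations. Every analytic feasible descent formula needs at least order $\varepsilon^{-3}$.

The lower bounds allow any step lengths in $(0,1]$, so they apply to the algorithm exactly as stated in [11]. The uniform upper bounds use a slightly stricter line search. For concave constraints we also treat the original one.

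The analyses of this family of methods in [1], [11], [14] and [15] are asymptotic, and we know of no published iteration bound for Herskovits' algorithm. Order $\varepsilon^{-2}$ is attained by projected gradients [2] and by feasible methods that solve convex subproblems [3], [16]. Barrier methods whose parameter is tuned to $\varepsilon$ also have polynomial bounds [9], [12]. Our lower bounds show that the simplicity of Herskovits' direction has a cost.

The cost comes from stationary points with a negative multiplier. Bakhtiari and Tits [1] steer away from them by giving each constraint its own barrier parameter. For Bregman methods, Chen, Li and So [5] show that a start close enough to such a point causes an arbitrarily long delay; see also [6]. Our examples start at a distance from the boundary that is polynomial in $\varepsilon$.

With squared slack variables, a negative multiplier becomes negative curvature [7]. Gradient descent can leave saddle points very slowly [8]. With random perturbations and Lipschitz Hessians, it removes curvature below $-\varepsilon$ in $\varepsilon^{-4}$ iterations, up to logarithms [13]. The deflection turns out to be a deterministic substitute for those perturbations. Our upper bound follows the "improve or localize" pattern of [13]. The benefit of a floor under multiplicative updates is familiar from [10]. As in [4], our slow problems depend on $\varepsilon$ and have long level sets.

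Section 2 gives the assumptions and Section 3 the algorithm. The upper and lower bounds are proved in Sections 4 and 5. Section 6 treats particular deflections and general formulas, and Section 7 adds equality constraints.

## 2. The inequality constrained problem

**Notation**

We write $s(x)=-g(x)$ for the slacks, $S=\mathrm{diag}(s)$ and $A=\nabla g(x)\in R^{n\times m}$. Norms are Euclidean, $x^0$ is the starting point, and $0<\varepsilon\le1/2$.

**Assumptions**

*Assumption 2.1.* $\nabla f$ and $\nabla g$ are Lipschitz continuous on $R^n$ with constant $L\ge1$.

*Assumption 2.2.* At every feasible $x$ with $f(x)\le f(x^0)$ we have $\|\nabla f\|\le L$, $\|A\|\le L$ and $f(x)\ge f(x^0)-\Delta$.

*Assumption 2.3.* At the same points, $\|Av\|^2+v^TSv\ge\|v\|^2/L^2$ for all $v\in R^m$.

If the level set is compact and the active gradients are linearly independent, as in [11], the last two assumptions hold for some $L$ and $\Delta$. Stationary points need not be isolated.

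**Definitions**

*Definition 2.1.* A feasible $x$ is an *$\varepsilon$-KKT point*, with multiplier $\lambda$, if $\|\nabla f+A\lambda\|\le\varepsilon$ and $|\min\{s_i,\lambda_i\}|\le\varepsilon$ for all $i$.

*Definition 2.2.* A *deflection law* is a nondecreasing function $\psi:(0,\infty)\to[0,\infty]$. We put

$$E(r)=\log\frac1{\min\{\psi(r),r^2\}},\qquad r_\psi(\varepsilon)=\sup\{r\in(0,\tfrac12]:\ rE(r)\le\varepsilon^2\},$$

with $\log(1/0)=\infty$ and $\sup\emptyset=0$.

The following informal picture explains $r_\psi$. A step of length $r$ leaves slacks of at least $\psi(r)$, roughly. A slack whose multiplier is $-\varepsilon$ grows by a factor of about $1+\varepsilon$ per step, so it becomes large after $E(r)/\varepsilon$ steps. On the other hand, the multiplier can change sign after $\varepsilon/r$ steps. Hence the iterates can keep passing negative multipliers without reacting to them when $rE(r)$ exceeds $\varepsilon^2$. Each such step lowers $f$ by only $r^2$.

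## 3. A basic algorithm with a general deflection

**ALGORITHM I**

*Parameters.* $\alpha,\eta,\nu\in(0,1)$ and a finite deflection law $\psi$.

*Data.* A point $x$ with $s(x)>0$, positive vectors $\lambda,\omega\in R^m$, and a symmetric positive definite matrix $B$. Let $\Lambda=\mathrm{diag}(\lambda)$.

*Step 1. Search direction.* Solve

$$Bd_0+A\lambda_0=-\nabla f,\qquad \Lambda A^Td_0-S\lambda_0=0, \tag{3.1}$$

$$Bd_1+A\lambda_1=0,\qquad \Lambda A^Td_1-S\lambda_1=-\Lambda\omega. \tag{3.2}$$

Stop if $d_0=0$. Otherwise take the largest $\rho\in[0,\psi(\|d_0\|)]$ for which $d=d_0+\rho d_1$ satisfies

$$\nabla f^Td\le\alpha\,\nabla f^Td_0, \tag{3.3}$$

and set $\bar\lambda=\lambda_0+\rho\lambda_1$.

*Step 2. Line search.* Take the first $t\in\{1,\nu,\nu^2,\dots\}$ such that $s(x+td)>0$,

$$f(x+td)\le f(x)+t\eta\nabla f^Td, \tag{3.4}$$

$$s_i(x+td)\ge\max\{0,\,1-t\bar\lambda_i/\lambda_i\}\,s_i(x)+\tfrac12t\rho\omega_i\quad\text{for all } i. \tag{3.5}$$

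*Step 3. Updates.* Replace $x$ by $x+td$, choose new $\lambda$, $\omega$ and $B$, and return to Step 1. ■

For $\psi(r)=\varphi r^2$, Step 1 is that of [11]. By (3.1) and (3.2), the linearized slack is

$$s_i-t\nabla g_i^Td=(1-t\bar\lambda_i/\lambda_i)s_i+t\rho\omega_i. \tag{3.6}$$

Thus (3.5) asks that half of the deflection survive the step. It implies the test used in [11], namely

$$s_i(x+td)>0\ \text{ if }\bar\lambda_i\ge0,\qquad s_i(x+td)\ge s_i(x)\ \text{ otherwise}. \tag{3.7}$$

**Assumptions**

*Assumption 3.1.* There are fixed positive bounds such that $\sigma_1I\preceq B\preceq\sigma_2I$, $\omega_{\min}\le\omega_i\le\omega_{\max}$ and $0<\lambda_i\le\lambda^S$, with $\lambda_i\ge\lambda^I$ whenever $s_i\le\beta$.

*Assumption 3.2.* For some $\varphi>0$, either $\psi(r)=\varphi r^2$, or all the $g_i$ are concave and $\psi(r)\le\varphi r^2$.

Assumption 3.1 collects the conditions of [11], and updates that satisfy it are called *admissible*. Assumption 3.2 is needed only for the upper bounds.

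In Section 4, the letters $c$ and $C$ denote positive constants that depend only on $m,L,\alpha,\eta,\nu,\varphi$ and the bounds of Assumption 3.1. We write $q=\|d_0\|$, and $q_k$ for its value at iteration $k$. If the algorithm stops, then $\lambda_0=0$ and $\nabla f=0$. In that case we repeat the last point, with $q_k=0$.

## 4. Global complexity

We first put the estimates of [11] in uniform form.

**Lemma 4.1.** *Under Assumptions 2.1-2.3 and 3.1, the vectors $d_0,\lambda_0,d_1,\lambda_1$ have norm at most $C$, and*

$$-\nabla f^Td_0=d_0^TBd_0+\sum_is_i\lambda_{0i}^2/\lambda_i,\qquad \nabla f^Td_1=\omega^T\lambda_0, \tag{4.1}$$

$$\|\nabla f+A\lambda_0\|+\|S\lambda_0\|\le Cq. \tag{4.2}$$

*For any two iterates,*

$$\|\lambda_0^l-\lambda_0^k\|\le C\,(q_k+q_l+\|x^l-x^k\|). \tag{4.3}$$

*Proof.* Let $Z=A^TB^{-1}A+S\Lambda^{-1}$. Assumption 2.3 gives $Z\succeq cI$. Eliminating $d_0$ and $d_1$ yields
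$$Z\lambda_0=-A^TB^{-1}\nabla f,\qquad Z\lambda_1=\omega,$$
and the bounds follow. Moreover,
$$\nabla f^Td_1=-\nabla f^TB^{-1}A\lambda_1=\lambda_0^TZ\lambda_1=\omega^T\lambda_0.$$
The first identity of (4.1) and the bound (4.2) are read off (3.1).

For (4.3) we may assume $\|x^l-x^k\|\le1$. Put $v=\lambda_0^l-\lambda_0^k$. By (4.2) at both points and Lipschitz continuity,
$$\|A^lv\|+\|S^lv\|\le C(q_k+q_l+\|x^l-x^k\|).$$
Assumptions 2.2 and 2.3 give $\|v\|^2/L^2\le\|v\|\,(L\|A^lv\|+\|S^lv\|)$, which proves (4.3). ■

For the rest of this section, Assumption 3.2 also holds.

**Lemma 4.2.** *At every iteration, $c\psi(q)\le\rho\le\varphi q^2$, $\ \|d\|+\|\bar\lambda-\lambda_0\|\le Cq$ and $t\ge c$. Moreover,*

$$\sum_kq_k^2\le C\Delta. \tag{4.4}$$

*Proof.* By (4.1), condition (3.3) holds whenever $\rho\le cq^2$. This gives the bounds on $\rho$. Those on $d$ and $\bar\lambda$ follow because $q$ is bounded.

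Since $-\nabla f^Td\ge\alpha\sigma_1q^2$, the test (3.4) holds for all $t\le c$.

Next, $\bar\lambda_i/\lambda_i\le C$. If $s_i\le\beta$, this follows from $\lambda_i\ge\lambda^I$. Otherwise it follows from
$$\bar\lambda_i/\lambda_i=(\nabla g_i^Td+\rho\omega_i)/s_i. \tag{4.5}$$
Hence $1-t\bar\lambda_i/\lambda_i\ge1/2$ for $t\le c$.

If $g_i$ is concave, $s_i(x+td)$ is at least the value (3.6). If $\psi(r)=\varphi r^2$, it falls short of that value by at most $Lt^2\|d\|^2/2$, which is at most $t\rho\omega_i/2$ for $t\le c$. So every $t\le c$ passes all the tests, and the accepted step is bounded below. Each iteration then lowers $f$ by at least $cq^2$, which gives (4.4). ■

A negative multiplier forces the iterates to move within a time set by the corresponding slack.

**Lemma 4.3.** *There are constants $c_1,C_1$ with the following property. If $\lambda_{0i}^k<-\varepsilon$ and the integer $H$ is at least $C_1\varepsilon^{-1}\max\{1,\log(1/s_i^k)\}$, then*

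$$q_k+\dots+q_{k+H-1}>c_1\varepsilon.$$

*Proof.* Suppose that the sum is at most $c_1\varepsilon$, and let $k\le l<k+H$. Then $\|x^l-x^k\|\le Cc_1\varepsilon$. For small $c_1$, (4.3) and Lemma 4.2 show that $\lambda_{0i}^l$ and $\bar\lambda_i^l$ are at most $-\varepsilon/2$. In particular the algorithm does not stop, and (3.5) gives
$$s_i^{l+1}\ge(1+c\varepsilon)s_i^l.$$
By (4.2), $s_i^l\varepsilon/2\le Cc_1\varepsilon$, so $s_i^l\le1$ for small $c_1$. Therefore $(1+c\varepsilon)^{H-1}s_i^k\le1$, which is false for large $C_1$. ■

**Theorem 4.4.** *Let Assumptions 2.1-2.3, 3.1 and 3.2 hold, and let $s_i(x^0)\ge\varepsilon^4$ for all $i$. There are constants $c_2,C_2$ such that, if $r_\psi(c_2\varepsilon)>0$, then $x^k$ is an $\varepsilon$-KKT point with multiplier $\lambda_0^k$ for some*

$$k\le C_2\,\Delta\,/\,r_\psi(c_2\varepsilon)^2.$$

*Proof.* Take any $r\in(0,1/2]$ with $rE(r)\le c_2^2\varepsilon^2$, where $c_2\le1$. Since $E(r)\ge2\log(1/r)>1$, we have
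$$r\le c_2^2\varepsilon^2,\qquad E(r)\ge4\log(1/\varepsilon).$$
Suppose that no pair $(x^k,\lambda_0^k)$ with $k<N$ satisfies Definition 2.1. Call $k$ *fast* if $q_k\ge r$, and *slow* otherwise. By (4.4), there are at most $C\Delta/r^2$ fast indices.

Let $k<N$ be slow. For small $c_2$, (4.2) gives $\|\nabla f+A\lambda_0\|\le\varepsilon$ and $s_i|\lambda_{0i}|\le\varepsilon^2$ for all $i$. Hence $\lambda_{0i}^k<-\varepsilon$ for some $i$.

Now let $k$ begin a maximal run of slow indices in $[0,N)$. If $k=0$, then $s_i^k\ge\varepsilon^4$. Otherwise $k-1$ is fast, and (3.5) with Lemma 4.2 gives $s_i^k\ge c\psi(r)$. In both cases,
$$\log(1/s_i^k)\le CE(r). \tag{4.6}$$
So Lemma 4.3 applies with an integer $H\le CE(r)/\varepsilon$ that does not depend on $k$. For small $c_2$ we have $Hr\le Cc_2^2\varepsilon\le c_1\varepsilon$.

The sum of the $q_l$ over the window $[k,k+H)$ therefore exceeds $Hr$. This has two consequences. First, the window contains a fast index, so it contains the whole run. Second, by the Cauchy-Schwarz inequality, the sum of the $q_l^2$ over the window is at least $Hr^2$.

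Go through these windows from left to right, and keep each one that is disjoint from those already kept. If $J$ windows are kept, (4.4) gives $JHr^2\le C\Delta$. Every run begins inside a kept window and is shorter than $H$. So there are at most $2JH\le C\Delta/r^2$ slow indices below $N$.

Thus $N\le C\Delta/r^2$. Taking the supremum over $r$ completes the proof. ■

The original test (3.7) lets a long step end arbitrarily close to the boundary. For concave constraints this is the only point that needs attention.

**Proposition 4.5.** *Let the $g_i$ be concave, and replace (3.5) by (3.7). There is a constant $c_0$ such that Theorem 4.4 still holds, provided that the slacks are also at least $\varepsilon^4$ after each step with $q_k>c_0$. There are finitely many such steps, so on any given run this is true for all small $\varepsilon$.*

*Proof.* Lemma 4.2 holds because the new test is weaker. By concavity, $s_i(x+td)$ is at least the value (3.6), so Lemma 4.3 holds too. It remains to check (4.6) when $k\ge1$ and $q_{k-1}\le c_0$.

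Since $\lambda_{0i}^k<0$ and $q_k<q_{k-1}$, (4.3) gives $\bar\lambda_i^{k-1}\le Cc_0$. Using $\lambda_i\ge\lambda^I$ or (4.5), we get $\bar\lambda_i/\lambda_i\le Cc_0\le1$ at iteration $k-1$, if $c_0$ is small. Then (3.6) gives $s_i^k\ge c\psi(r)$. ■

## 5. A slow problem

We build a long, gentle slope along which two multipliers take turns at being negative. Each slack is pushed back towards zero while the other multiplier is negative. Throughout this section, $\varepsilon$ is sufficiently small and $\Delta\ge1$.

**The problem**

Fix $Q\ge1$ and put
$$K=112Q^4,\qquad M=448Q^2K,\qquad \ell=K\varepsilon,\qquad P=2\pi\ell.$$
Given $\gamma_*\in(0,\varepsilon^2]$, define the slope
$$\gamma(u)=\max\{\gamma_*,\ \varepsilon^22^{-u/P}\},\qquad u\ge0.$$
Let $u_*$ be the first point at which $\gamma=\gamma_*$, and let $U=u_*+\Delta/(2\gamma_*)$. Define $F$ by $F(0)=0$ and

$$F'(u)=\begin{cases}-\varepsilon^2,&u\le0,\\-\gamma(u),&0\le u\le U,\\ \min\{1,\,u-U-\gamma_*\},&u\ge U.\end{cases}$$

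Let $\theta_1(v)=\max\{0,\sin v\}^2$ and $\theta_2(v)=\max\{0,-\sin v\}^2$. Let $\chi$ be the odd function with $\chi'(v)=\min\{1,\max\{0,2-|v|\}\}$. The variables are $x=(u,s_1,s_2,s_3)$, the constraints are $g_i=-s_i\le0$, and

$$f(x)=F(u)+s_3+\sum_{i=1}^2\Big[(\ell-3\varepsilon)s_i-\ell^2\chi(s_i/\ell)\big(1-\theta_i(u/\ell)\big)\Big]. \tag{5.1}$$

The starting point is $x^0=(0,\varepsilon^4,\varepsilon^4,\varepsilon^4)$.

Almost everywhere, $|\chi|\le3/2$, $|\theta_i''|\le2$, and $|F'|,|F''|,|\chi'|,|\chi''|,|\theta_i'|\le1$. Hence $\nabla f$ is bounded by $10$ and is $10$-Lipschitz on $R^4$. The columns of $A$ are orthonormal. On the feasible set, $f$ is coercive and
$$f(x^0)-\inf f\le\Delta/2+O(\varepsilon^2)\le\Delta.$$
So Assumptions 2.1-2.3 hold with $L=10$, and the feasible level sets are compact.

Consider the tube
$$T=\{x:\ 0\le u\le U,\ \ 0\le s_i\le\varepsilon^{1/4}\gamma(u)\ \text{ for } i=1,2\}.$$
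In $T$ the bracket in (5.1) equals $s_i(\ell\theta_i-3\varepsilon)$. Therefore

$$\partial_uf=-\gamma(u)\big(1+O(\varepsilon^{1/4})\big),\qquad \partial_{s_i}f=\ell\,\theta_i(u/\ell)-3\varepsilon\quad(i=1,2). \tag{5.2}$$

At every point one of the $\theta_i$ vanishes. For that $i$, the inequality $\|\nabla f+A\lambda\|\le\varepsilon$ forces $\lambda_i\le-2\varepsilon$. Thus $T$ contains no $\varepsilon$-KKT point.

**Lemma 5.1.** *Let a feasible sequence start at $x^0$. Suppose that, whenever $x^0,\dots,x^k\in T$, there are $t_k\in(0,1]$ and $w_k\ge0$ such that, with $\gamma=\gamma(u^k)$,*

$$t_k\gamma/Q\le u^{k+1}-u^k\le Qt_k\gamma, \tag{5.3}$$

$$s_i^{k+1}\le\big(1+Qt_k\varepsilon-t_k\ell\,\theta_i(u^k/\ell)/Q\big)s_i^k+t_kw_k\qquad(i=1,2), \tag{5.4}$$

$$w_k\le\varepsilon^{7/4}\gamma,\qquad\text{and}\qquad w_k\le e^{-M\varepsilon^2/\gamma}\ \text{ if }\ \gamma<\frac{M\varepsilon^2}{\log(1/\varepsilon)}. \tag{5.5}$$

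*If $\varepsilon$ is small in terms of $Q$ alone, then $x^k\in T$ for all $k\le\Delta/(4Q\gamma_*^2)$.*

*Proof.* Call $[jP,(j+1)P)$ the $j$-th period, and put
$$\gamma_j=\gamma(jP),\qquad R_j=14Q^2K\varepsilon^2/\gamma_j\ge14,\qquad \delta_j=\tfrac18\varepsilon^{1/4}\gamma_je^{-R_j}.$$
On this period $\gamma_j/2\le\gamma\le\gamma_j$. Also $R_{j+1}\le2R_j$, and so $\delta_{j+1}\ge\frac12e^{-R_j}\delta_j$. Each step advances $u$ by at most $Q\varepsilon^2\le\ell/10$. The sums below run over the steps that start in period $j$ before the sequence first leaves $T$.

*Growth.* These steps advance $u$ by at most $7\ell$ in total. By (5.3),
$$Q\varepsilon\sum t_k\le R_j. \tag{5.6}$$

*Decay.* The period contains an interval of length $\pi\ell/2$ on which $\theta_i\ge1/2$. If the period is completed, the steps that start in this interval advance $u$ by at least $\ell$. Hence
$$\sum t_k\ell\,\theta_i/Q\ge\frac{\ell^2}{2Q^2\gamma_j}=4R_j. \tag{5.7}$$

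*Deflection.* We claim that
$$w_k\le\varepsilon^{5/4}\gamma_je^{-4R_j}. \tag{5.8}$$
If $R_j\le\frac18\log(1/\varepsilon)$, this follows from the first part of (5.5). Otherwise $\varepsilon>e^{-8R_j}$. Since $\gamma_j\ge\varepsilon^2e^{-R_j}$, the right side of (5.8) is then at least $e^{-31R_j}$. Moreover $M\varepsilon^2/\gamma\ge32R_j>\log(1/\varepsilon)$, so the second part of (5.5) gives $w_k\le e^{-32R_j}$. This proves (5.8).

By (5.6), (5.8) and $32R_j\le e^{R_j}$,
$$\sum t_kw_k\le\tfrac14e^{-2R_j}\delta_j. \tag{5.9}$$

*Induction.* We show that $s_1,s_2\le\delta_j$ at the first iterate of period $j$. For $j=0$ this holds for small $\varepsilon$, because $R_0$ depends only on $Q$. Assume it for $j$, and iterate (5.4) using $1+y\le e^y$. By (5.6) and (5.9), every step from period $j$ ends at a point with
$$s_i\le2e^{R_j}\delta_j=\tfrac14\varepsilon^{1/4}\gamma_j\le\varepsilon^{1/4}\gamma(u).$$
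If the period is completed, (5.7) shows that the first iterate of the next one has
$$s_i\le e^{-3R_j}\delta_j+\tfrac14e^{-R_j}\delta_j\le\delta_{j+1}.$$

So the sequence can leave $T$ only through $u>U$. The first iterate with $u\ge u_*$ has $u\le u_*+Q\varepsilon^2$, and each later step advances $u$ by at most $Q\gamma_*$. Passing $U$ therefore takes more than $\Delta/(4Q\gamma_*^2)$ steps. ■

**Theorem 5.2.** *There are $C_3,\varepsilon_0>0$, depending only on $\alpha$ and the bounds of Assumption 3.1, with the following property. Let $\psi$ be any deflection law, $\varepsilon\le\varepsilon_0$ and $\Delta\ge1$. Let $N$ be an integer with*

$$N\le\frac{\Delta}{16\,r_\psi(C_3\varepsilon)^2},$$

*where every $N$ is allowed if the denominator is zero. Then there is a problem (5.1) on which none of $x^0,\dots,x^N$ is an $\varepsilon$-KKT point.*

*The same problem serves for every interior sequence $x^{k+1}=x^k+t_k(d_0^k+\rho_kd_1^k)$ with admissible updates, $t_k\in(0,1]$, and $\rho_k\in[0,\psi(q_k)]$ satisfying (3.3).*

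*Proof.* Put
$$Q=\max\{1,\ 2\sigma_2,\ 2/\sigma_1,\ \lambda^S,\ 4/\lambda^I\},\qquad C_3^2=Q(2+4M),\qquad r=r_\psi(C_3\varepsilon).$$
Since $E(y)\ge2\log(1/y)$, we have $r=O(\varepsilon^2/\log(1/\varepsilon))$, uniformly in $\psi$. If $r>0$, take $\gamma_*=2r/Q$, which is at most $\varepsilon^2$. If $r=0$, take $\gamma_*$ so small that $\Delta/(4Q\gamma_*^2)\ge N$. In both cases it suffices to verify the hypotheses of Lemma 5.1.

We carry along the induction hypothesis $s_3\le\varepsilon^{15/8}\gamma(u)$, which is true at $x^0$. Let the current point lie in $T$ and satisfy it. The constants in the $O(\cdot)$ terms below do not depend on $\psi$, $\gamma_*$ or $\Delta$.

All slacks are below $\beta$, so $\lambda^I\le\lambda_i\le\lambda^S$. For this problem, the bounds on $d_0,\lambda_0,d_1,\lambda_1$ in Lemma 4.1 hold at every feasible point.

By (3.1), the slack components of $d_0$ are $-s_i\lambda_{0i}/\lambda_i=O(\varepsilon^{1/4}\gamma)$. The $u$-row of (3.1) and (5.2) then give
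$$(d_0)_u=\frac{\gamma}{B_{uu}}\big(1+O(\varepsilon^{1/4})\big),\qquad q\le Q\gamma.$$
The other rows give $\lambda_{0i}=\partial_{s_i}f+O(\gamma)$. Thus $\lambda_{01},\lambda_{02}=O(\varepsilon)$ and $\lambda_{03}=1+O(\gamma)$. By (4.1), condition (3.3) implies

$$\rho\,\omega_3\le\big(1-\alpha+O(\varepsilon)\big)s_3/\lambda_3+O(\varepsilon^2\gamma). \tag{5.10}$$

In particular $\rho=O(\varepsilon^{15/8}\gamma)$. Since $d=d_0+O(\rho)$, condition (5.3) holds. Since $\bar\lambda=\lambda_0+O(\rho)$, we have $\bar\lambda_i\ge\ell\theta_i-4\varepsilon$ for $i=1,2$. The new slacks equal (3.6). So (5.4) and the first part of (5.5) hold with $w=\rho\,\omega_{\max}$.

For the third slack, put $c_3=\min\{1,\alpha/(2\lambda^S)\}$. By (3.6) and (5.10), its new value is at most
$$(1-c_3t)s_3+O(t\varepsilon^2\gamma)\le(1-c_3t/2)\,\varepsilon^{15/8}\gamma.$$
The step multiplies $\gamma$ by at least $1-O(t\varepsilon)$. So the induction hypothesis is preserved.

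It remains to check the second part of (5.5). Suppose that $y=\varepsilon^2/\gamma$ exceeds $\log(1/\varepsilon)/M$. Then
$$2\log\frac1{Q\gamma}\le2\log y+4\log\frac1\varepsilon\le(2+4M)y.$$
On the other hand $r<Q\gamma\le1/2$, so the definition of $r$ gives
$$E(Q\gamma)>\frac{C_3^2\varepsilon^2}{Q\gamma}=(2+4M)y.$$
Hence $E(Q\gamma)=\log(1/\psi(Q\gamma))$. For small $\varepsilon$ it follows that
$$w\le\omega_{\max}\psi(Q\gamma)\le\omega_{\max}e^{-(2+4M)y}\le e^{-My}.\qquad ■$$

## 6. Some particular deflections and other formulas

Fix $L\ge10$, $\Delta\ge1$, $m\ge3$ and any admissible updating rule. Consider the problems with at most $m$ linear constraints that satisfy Assumptions 2.1-2.3, and the starting points with slacks of at least $\varepsilon^4$. Let $N_\psi(\varepsilon)$ be the supremum, over these, of the first index at which Algorithm I is at an $\varepsilon$-KKT point.

**Corollary 6.1.** *If $\psi(r)\le\varphi r^2$ and $\varepsilon$ is small, then*

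$$\frac{c\,\Delta}{r_\psi(C\varepsilon)^2}\le N_\psi(\varepsilon)\le\frac{C\,\Delta}{r_\psi(c\varepsilon)^2}.$$

*In particular, $N_\psi(\varepsilon)$ is finite for every $\varepsilon$ if and only if $\liminf_{r\to0}r\log(1/\psi(r))=0$.*

*Proof.* The bounds are Theorems 4.4 and 5.2. The function $r_\psi$ is positive everywhere exactly when $\liminf_{r\to0}rE(r)=0$. Finally, $E(r)=\log(1/\psi(r))+O(1)$. ■

Solving $rE(r)=\varepsilon^2$ gives the following orders.

| $\psi(r)$ for small $r$ | $N_\psi(\varepsilon)$ for small $\varepsilon$ |
|---|---|
| $\varphi r^2$, as in [11], or any higher power | $\Delta\,\varepsilon^{-4}\log^2(1/\varepsilon)$ |
| $\exp(-r^{-a})$, $0<a<1$ | $\Delta\,\varepsilon^{-4/(1-a)}$ |
| $\exp(-1/r)$, or no deflection | infinite |

By Theorem 4.4, the order for $\psi(r)=\varphi r^2$ is the same for nonlinear constraints.

**Larger deflections.** Theorem 5.2 with $\psi\equiv\infty$ shows that every choice of $\rho\ge0$ satisfying (3.3) needs order $\Delta\varepsilon^{-4}\log^2(1/\varepsilon)$ iterations. This includes Newton and quasi-Newton choices of $B$, as long as they satisfy Assumption 3.1.

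**Other direction formulas.** One may hope to do better by solving more linear systems. It is enough to examine problems in $x=(u,s_1,s_2)$ with the constraints $s\ge0$. Write the gradient as $p=(p_u,\mu)$, where $\mu=(\mu_1,\mu_2)$.

An *analytic formula* is a map $D=(D_u,D_1,D_2)$ of $(p,s)$, real analytic in a ball around the origin. For some $\kappa\ge0$ and all $s\ge0$ it must satisfy

$$D_i(p,s)\ge0\quad\text{if } s_i=0, \tag{6.1}$$

$$-p^TD(p,s)\ge\kappa\,(p_u^2+s_1\mu_1^2+s_2\mu_2^2). \tag{6.2}$$

A sequence *follows* the formula if it is feasible and $x^{k+1}=x^k+t_kD(\nabla f(x^k),s^k)$, with $t_k\in(0,1]$, whenever the data lie in that ball.

Condition (6.1) is necessary for a uniformly feasible directions field in the sense of [11]. Condition (6.2) with $\kappa=0$ only excludes ascent. Analyticity holds for the output of any fixed sequence of linear systems whose entries are polynomials in the data and in earlier solutions, provided that the matrices are nonsingular at the origin.

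Herskovits' direction with constant $B,\lambda,\omega$ is an analytic formula with $\kappa>0$. Indeed, $\omega^T\lambda_0$ is small near the origin, so $\rho=\varphi\|d_0\|^2$ there. Condition (6.1) follows from (3.6). Condition (6.2) follows from (3.3) and (4.1), because $p_u=-(Bd_0)_u$ and $\mu_i=\lambda_{0i}-(Bd_0)_i$.

**Theorem 6.2.** *For every analytic formula there is $c>0$ with the following property. For each small $\varepsilon$ there is a problem with $L=10$, $\Delta=1$ and initial slacks $\varepsilon^4$ on which every sequence following the formula needs at least*

*(a) $c\,\varepsilon^{-4}\log^2(1/\varepsilon)$ iterations, if $\kappa>0$,*

*(b) $c\,\varepsilon^{-3}$ iterations, if $\kappa=0$,*

*to reach an $\varepsilon$-KKT point.*

*Proof.* We first find the leading terms of $D$. Using (6.2) with small $p$ of both signs gives $D(0,s)=0$.

Let $s=0$ and $\mu>0$. By (6.1) and (6.2), $D_1=D_2=0$ when $p_u=0$, and $p_uD_u\le-\kappa p_u^2$ for all small $p_u$. So $D$ vanishes when $p_u=0$, $s=0$ and $\mu>0$. By analyticity, it vanishes when $p_u=0$ and $s=0$, whatever the signs of $\mu$. Also $a:=-\partial D_u/\partial p_u(0)\ge\kappa$.

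Since $D_i(p,0)$ is nonnegative and vanishes at $p_u=0$, it is $O(p_u^2)$. Let $c_{ij}(\mu)$ be the value of $\partial D_i/\partial s_j$ at $p_u=0$, $s=0$. Then

$$\begin{aligned}D_u&=-ap_u+O\big(\|p\|(|p_u|+\|s\|)\big),\\ D_i&=\sum_jc_{ij}(\mu)s_j+O\big(p_u^2+|p_u|\|s\|+\|p\|\|s\|^2\big).\end{aligned} \tag{6.3}$$

For $i\ne j$, the terms of first order in $s_j$ in (6.1) and (6.2) give

$$c_{ij}(\mu)\ge0,\qquad \mu_jc_{jj}(\mu)+\mu_ic_{ij}(\mu)\le-\kappa\mu_j^2. \tag{6.4}$$

The terms linear in $\mu$ force $c_{jj}(0)=c_{ij}(0)=0$. Being nonnegative, $c_{ij}$ is then $O(\|\mu\|^2)$. The quadratic terms now force
$$c_{jj}(\mu)=-b_j\mu_j+O(\|\mu\|^2),\qquad b_j\ge\kappa.$$
We distinguish three cases. Only the first can occur when $\kappa>0$.

*Case 1: $a,b_1,b_2>0$.* Use (5.1) without $s_3$, with
$$Q=\max\{2a,\,2/a,\,3b_1,\,3b_2,\,1/b_1,\,1/b_2\},\qquad \gamma_*=M\varepsilon^2/\log(1/\varepsilon).$$
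In $T$, (5.2) and (6.3) give
$$D_u=a\gamma\big(1+O(\varepsilon^{1/4})\big),\qquad D_i=-b_is_i(\ell\theta_i-3\varepsilon)+O(\varepsilon^2\gamma).$$
So (5.3)-(5.5) hold, the second part of (5.5) being void. Lemma 5.1 gives the bound in (a).

*Case 2: some $b_j=0$, say $b_1=0$.* On the line $\mu_2=0$, (6.4) gives $\mu_1c_{11}\le0$. Hence $c_{11}(\mu_1,0)=O(|\mu_1|^3)$. For $\mu_1>0$, (6.4) also gives $\mu_2c_{22}\le-\mu_1c_{12}\le0$. Therefore $c_{12}(\mu_1,0)=c_{22}(\mu_1,0)=0$ for $\mu_1>0$, and by analyticity for all small $\mu_1$.

Take $f=-3\varepsilon s_1+G(\|x\|)$, where $G(0)=0$ and $G'(y)=\min\{1,\max\{0,y-2\}\}$. Start at $u=0$. While $|u|\le1$, $s_1\le2\varepsilon^4$ and $s_2\le\varepsilon^3$, the point is not $\varepsilon$-KKT, and (6.3) gives
$$D_u=O(\varepsilon^4),\qquad D_1=O(\varepsilon^7),\qquad D_2=O(\varepsilon^6).$$
Leaving this region takes at least $c\varepsilon^{-3}$ steps.

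*Case 3: $a=0$ and $b_1,b_2>0$.* Take $f=\tilde F(u)+K'\varepsilon(s_1+s_2)$, where
$$\tilde F'(u)=-3\varepsilon+\min\{1,\max\{0,\,u-1/(12\varepsilon)\}\},$$
and start at $u=0$. While $|u|\le1/(12\varepsilon)$ and $s_1,s_2\le\varepsilon$, the point is not $\varepsilon$-KKT, and (6.3) gives
$$D_u=O(\varepsilon^2),\qquad D_i\le-b_iK'\varepsilon s_i+C_0\varepsilon^2.$$
Here $C_0$ does not depend on $K'$, once $\varepsilon$ is small in terms of $K'$. Choose $K'\ge C_0/\min\{b_1,b_2\}$. The bounds $s_i\le\varepsilon$ are then preserved, and leaving the region takes at least $c\varepsilon^{-3}$ steps. ■

Herskovits' direction with constant data and the line search of Section 3 is therefore optimal, up to a constant factor, among analytic formulas with $\kappa>0$. The projected gradient direction is only piecewise linear in $(p,s)$, and it needs $O(\varepsilon^{-2})$ iterations on the same problems [2]. We do not know whether the exponent in (b) can be raised to $4$.

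## 7. Including equality constraints

Algorithm II of [11] handles constraints $h(x)=0$ while keeping $h(x)\le0$. Its convergence is asserted there without proof. In our notation it changes Algorithm I as follows.

- The first equations of (3.1) and (3.2) receive the terms $\nabla h\,\xi_0$ and $\nabla h\,\xi_1$.
- The equations $\nabla h^Td_0=-h$ and $\nabla h^Td_1=-\omega^e$ are added.
- A positive penalty vector $\zeta$ is kept, and $\zeta_j$ is reset to $-2\xi_{0j}$ whenever $\zeta_j<-1.2\,\xi_{0j}$.

We use (3.3) and (3.4) with $\Phi=f-\zeta^Th$ in place of $f$. We keep (3.5) and also require $h(x+td)\le0$. An $\varepsilon$-KKT point must now satisfy $\|h\|\le\varepsilon$ as well, and its Lagrangian gradient includes the term $\nabla h\,\xi$.

**Theorem 7.1.** *Let $\psi(r)=\varphi r^2$, $h(x^0)\le0$ and $s_i(x^0)\ge\varepsilon^4$. Let Assumption 2.1 hold also for $h$, and Assumption 3.1 also for $\omega^e$. Suppose that at every iterate the bounds of Assumption 2.2 hold, that $\|h\|,\|\nabla h\|\le L$, and that*

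$$\|Av+\nabla h\,z\|^2+v^TSv\ge(\|v\|^2+\|z\|^2)/L^2\quad\text{for all } v,z.$$

*Then an $\varepsilon$-KKT point is reached within $C(1+\Delta)\varepsilon^{-4}\log^2(1/\varepsilon)$ iterations. Here $C$ depends also on the number of equalities and on the initial $\zeta$.*

*Proof.* In Lemma 4.1, replace $A$ by $[A\ \ \nabla h]$ and border $S\Lambda^{-1}$ with zeros. The same argument bounds all directions and multipliers, and gives (4.2) and (4.3). In addition, $\|h\|\le Lq$.

The vector $\zeta$ is nondecreasing and bounded. After each update $\zeta+\xi_0\ge0$. Since $h\le0$,
$$\nabla\Phi^Td_0=-d_0^TBd_0-\sum_is_i\lambda_{0i}^2/\lambda_i+(\zeta+\xi_0)^Th\le-\sigma_1q^2.$$
Hence $\rho\ge cq^2$. For $t\le c$ this gives
$$h_j(x+td)\le(1-t)h_j(x)-t\rho\omega_j^e+Lt^2\|d\|^2/2\le0.$$
So the step length is bounded below as in Lemma 4.2, and each step lowers $\Phi$ by at least $cq^2$.

The updates of $\zeta$ raise $\Phi$ by at most $C$ in total. Also $f\le\Phi\le f+C$ at the iterates. Therefore $\sum q_k^2\le C(1+\Delta)$. Lemma 4.3 and the proof of Theorem 4.4 now apply, since $\|h\|\le\varepsilon$ at every slow index. ■
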